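# A cube-root law for measuring criticality in subsampled Gaussian random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Broadly distributed covariances are taken as evidence that cortex operates near linear instability. This inference needs the network size $N$, which a recording does not supply. Here we determine when the distance to instability can be measured without it. We consider linear networks with independent centered Gaussian weights and uniform noise. The spectral radius ranges from a fixed positive value to within order $N^{-1/2}$ of one. The data are the long-window activities of $n$ neurons in $T$ independent trials, with $\min(n,T)$ at most a small fraction of $N$. If $\Delta$ is the relative dispersion of covariances, the recording is worth $n_*=nT/(n+T+\Delta^{-2})$ neurons. For $n_*\ll N^{1/3}$, no test separates the network from larger ones that are arbitrarily close to instability. For $n_*\gg N^{1/3}$, explicit estimators recover both the distance and $N$, and the error for the distance is optimal up to a constant factor. The proof rests on an exact finite-size law for the recorded covariance matrix.

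---

Whether a neural circuit is close to a critical point has to be decided from a small sample of its neurons. For avalanche criticality, the branching parameter can be estimated without knowing the sampled fraction [2]. Dahmen, Grün, Diesmann and Helias [1] identified a second type of criticality, in which the bulk of the connectivity spectrum approaches instability while the population activity stays quiet. Their starting point is the long-window covariance matrix of a linear network with connectivity $W$ and noise strength $D$,

$$\mathsf c(W)=D\,(1-W)^{-1}(1-W^\top)^{-1}.\tag{1}$$

Let the weights have variance $\lambda^2/N$, so that $\lambda$ is the bulk spectral radius, and let $\epsilon=1-\lambda^2$ be the distance to instability. The mean-field theory of [1] gives the mean variance $D_\lambda$ and the relative dispersion $\Delta$ of cross-covariances as

$$D_\lambda=\frac D\epsilon,\qquad \Delta^2=\frac{1-\epsilon^2}{N\epsilon^2},\qquad\text{hence}\qquad \epsilon=\frac1{\sqrt{1+N\Delta^2}}.\tag{2}$$

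We use Eq. (2) as the definition of $D_\lambda$ and $\Delta$.

By Eq. (2), any measured dispersion indicates criticality if a large enough $N$ is inserted. The networks with given $D_\lambda$ and $\Delta$ form a one-parameter family, which we call a *ridge*. It runs from small, weakly coupled networks to large, nearly critical ones. In [1] a position on the ridge is selected by an anatomical estimate of $N$. But a cortical circuit has no definite boundary, so it matters whether the recording itself can determine this position.

Later work has not settled this question. Hu and Sompolinsky [3] obtained the limiting spectrum of Eq. (1), also for a fixed sampled fraction. Such fits and Eq. (2) have been used to place many brain areas near instability [4]. Equation (1) has also been derived, by nonrigorous methods, for nonlinear networks with an effective coupling [5,6]. Feng [7] determined the equal-time covariance spectrum of a complete network near instability. Costa et al. [8] studied the precision of stability estimates from fully observed time series.

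We take $W_{ij}$ to be independent $\mathcal N(0,\lambda^2/N)$ variables and treat all three parameters $\theta=(N,\lambda,D)$ as unknown. Let $M$ be the upper left $n\times n$ block of $\mathsf c(W)$. A recording is an $n\times T$ matrix $X$ whose columns, given $W$, are independent $\mathcal N(0,M)$ vectors. The value $T=\infty$ means that $M$ itself is observed. We write $P_\theta$ for the law of the recording, including the draw of $W$, and put

$$d=\Delta^{-2},\qquad k=\min(n,T),\qquad n_*=\frac{nT}{n+T+d},\tag{3}$$

with $n_*=n$ for $T=\infty$.

Fix any $\lambda_0\in(0,1)$. Throughout, $c_0,c,C$ are positive constants that depend only on $\lambda_0$, and $c_0$ is sufficiently small. A network is *admissible* if

$$\lambda_0\le\lambda<1,\qquad \Delta\le1,\qquad n\le N,\qquad k\le c_0N .$$

This range includes the critical window $\epsilon\asymp N^{-1/2}$. By Eq. (2), that window is where a large network with a fixed dispersion lies.

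**Theorem 1 (cube-root law).** *Consider a sequence of admissible networks and recordings with $N\to\infty$.*

*(a) For $N'\ge N$, let $\theta'$ be the network of size $N'$ on the ridge of $\theta$, so that $\epsilon'=(1+N'\Delta^2)^{-1/2}$. If $n_*^3/N\to0$, then $\sup_{N'\ge N}\mathrm{TV}(P_\theta,P_{\theta'})\to0$.*

*(b) There are estimators $\hat\epsilon$ and $\hat N$, depending only on the recording and on $\lambda_0$, such that $\hat\epsilon/\epsilon\to1$ and $\hat N/N\to1$ in probability whenever $n_*^3/N\to\infty$.*

Here TV is the total variation distance. Part (a) therefore limits every method, including spectral fits and maximum likelihood. For fixed $\lambda$ and $T\le N$, the threshold is $nT\asymp N^{4/3}$. For fixed $\Delta$, it is $\min(n,T)\asymp N^{1/3}$.

Theorem 1 follows from two matching bounds at finite size.

**Theorem 2 (indistinguishability).** *Let $\theta$ and $\theta'$ be admissible.*

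*(a) If they have the same $D_\lambda$ and $\Delta$, then*

$$\mathrm{TV}(P_\theta,P_{\theta'})\le C\,\Delta\,(1+n_*)^{3/2}\,|\epsilon-\epsilon'| .$$

*(b) If they have the same $N$ and $D/\lambda^2$, then $\mathrm{TV}(P_\theta,P_{\theta'})\le C\sqrt{kN}\,|\epsilon-\epsilon'|$.*

**Theorem 3 (optimal precision).** *Put*

$$\delta=\frac1{\Delta\,n_*^{3/2}}+\frac1{\sqrt{kN}} .$$

*(a) For every $\alpha>0$ there is a constant $C_\alpha$, depending only on $\alpha$ and $\lambda_0$, such that $P_\theta(|\hat\epsilon-\epsilon|>C_\alpha\delta)\le\alpha$ for all admissible $\theta$.*

*(b) If $\theta$ is admissible and $\delta\le\epsilon$, there is an admissible $\theta'$, with $N'$ and $\epsilon'$ within a factor two of $N$ and $\epsilon$, that has the following property. Every estimator of the distance to instability errs by at least $c\delta$ with probability at least $1/4$, under $\theta$ or under $\theta'$.*

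The estimator uses two signatures of criticality that do not require $N$. The first is the product of covariances around a triangle of neurons. As $\Delta\to0$, uniformly in $\lambda\in[\lambda_0,1)$,

$$\frac{\langle\mathsf c_{11}\rangle\,\langle\mathsf c_{12}\mathsf c_{23}\mathsf c_{31}\rangle}{\langle\mathsf c_{12}^2\rangle^2}=2+\frac1{(2-\lambda^2)^2}+O(\Delta^2).\tag{4}$$

The brackets average over $W$, with entries clipped at $\pm2D_\lambda$ to control rare, nearly singular realizations. The right side approaches $3$ at instability.

Equation (4) is used when $k$ is small compared with $d$. Otherwise we use the growth of the inverse covariance with the number $j$ of included neurons. For the $j\times j$ block $M_j$, with $j$ even and $16\le j\le c_0N$,

$$\frac Dj\operatorname{tr}M_j^{-1}=\left(\frac{\lambda^2j}N+\frac\epsilon2+\sqrt{\frac{\epsilon^2}4+\frac{\lambda^2j}N}\,\right)\bigl(1+O_P(1/j)\bigr).\tag{5}$$

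Three values of $j$ determine the three parameters.

A cube-root threshold is known for distinguishing Wishart from Gaussian orthogonal matrices, where signed triangles give an optimal test [9,10]. Cycle statistics are an established way to estimate spectral moments [11]. At fixed $\lambda$, the limit in Eq. (4) can also be computed from the moments in [3]. The additional difficulty here is that we compare networks with each other, uniformly into the critical window, where $M$ has heavy tails and is far from Gaussian. We overcome it by integrating out the unrecorded neurons exactly.

**Theorem 4 (exact law).** *Let $\lambda>0$, $n=2m\le N/2$ and $Z=N/\lambda^2$. Then $DM^{-1}$ has the law of*

$$(U^{1/2}+Z^{-1/2}G)^\top(U^{1/2}+Z^{-1/2}G).\tag{6}$$

*Here $G$ is an $n\times n$ standard Gaussian matrix, and $U$ is an independent symmetric matrix whose law is invariant under orthogonal conjugation. The eigenvalues $0<u_1<\dots<u_n<1$ of $U$, together with auxiliary variables $0<y_1<\dots<y_m$, have joint density proportional to*

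$$\prod_{i<l}(u_l-u_i)\prod_{j<l}(y_l-y_j)^4\prod_{i,j}(u_i+y_j)\prod_iu_i^{-1/2}e^{\varphi(u_i)}\prod_je^{\psi(y_j)},\tag{7}$$

*where*

$$\varphi(u)=\tfrac Z2u+\tfrac{N-2n-1}2\log(1-u),\qquad \psi(y)=-Zy+(N-2n)\log(1+y).$$

Scalar precedents are the exact laws of an eigenvector overlap [12] and of one diagonal resolvent entry [13] of a Ginibre matrix. In Eq. (7) the network size is just a parameter of a gas of $3n/2$ particles, so we can differentiate along the ridge. The leading force in this derivative has a double zero at $u=\epsilon$, and that cancellation produces the cube-root law.

For the recording in [1], with $n=155$, $T=141$ and $\Delta=0.15$, one finds $n_*\approx64$ and $n_*^3\approx3\times10^5$. We have not computed the constants, so this is only an order of magnitude. It suggests that recordings of this size are near the threshold for plausible values of $N$.

The results have a definite scope. The lower bounds hold for every class of models that contains ours. The guarantee for the estimator is proved only for centered Gaussian weights and uniform noise. Time-resolved recordings can carry further information and are not covered.

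We also use Eq. (1) without conditioning on dynamical stability. The spectral radius of $W$ is $\lambda(1+O_P(\sqrt{\log N/N}))$ [14], so such conditioning changes $P_\theta$ by $o(1)$ whenever $d/\log N\to\infty$. For example, take $\lambda=1/2$ and $N'=N^2$ in Theorem 1(a). Both networks are stable with high probability, and $\lambda'\to1$. Yet $o(N^{1/3})$ neurons cannot tell them apart, however many trials are recorded.

# Supplementary Materials

We write $\sigma=Z^{-1/2}$ and $w=d/\epsilon^2$. By Eq. (2),

$$N=w(1-\epsilon^2),\qquad Z=w(1+\epsilon),\qquad \tau^2:=\frac{\sigma^2}\epsilon=\frac{\epsilon}{(1+\epsilon)d}.\tag{8}$$

In particular $N\asymp Z\asymp w$ and $\Delta\epsilon\asymp N^{-1/2}$ for $\lambda\ge\lambda_0$.

The letter $G$ always denotes a standard Gaussian matrix. We use $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm of a matrix or tensor, and $\|\cdot\|_p$ for the $L^p$ norm. Divided differences are written $v[x,x']=(v(x)-v(x'))/(x-x')$. All $O_P$ bounds are uniform over admissible parameters. A second small constant $c_1$ appears below; it is fixed before the final choice of $c_0$.

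## I. Exact distribution of the recorded covariances

### A. Exchange of neurons and trials

The characteristic function of $X$ at $\Theta$ is $\mathbb E\exp(-\frac12\operatorname{tr}\Theta\Theta^\top M)$. The law of $\mathsf c(W)$ is invariant under orthogonal conjugation, so this function depends only on the nonzero singular values of $\Theta$. Hence, for $T<n\le N$, the matrix $X^\top$ has the law of a recording of $T$ neurons in $n$ trials. Since $k$ and $n_*$ are symmetric in $n$ and $T$, we may assume $n\le T$ in the proofs of Theorems 1–3.

### B. Elimination of the hidden neurons

Split the identity matrix as $(J_1,J)$, where $J_1$ has $n$ columns. Write $1-W=(J_1+\sigma G_1,B)$ with $B=J+\sigma G_2$. Let $\Pi$ be the projection onto the orthogonal complement of the range of $B$, and put $U=J_1^\top\Pi J_1$. The Schur complement formula gives

$$DM^{-1}=(J_1+\sigma G_1)^\top\Pi(J_1+\sigma G_1).$$

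The columns of $\Pi J_1U^{-1/2}$ are an orthonormal basis of the range of $\Pi$, and they are independent of $G_1$. In this basis we obtain Eq. (6).

By the linear Blaschke–Petkantschin formula [15, Thm. 7.2.1], Lebesgue measure on $B$ is proportional to $|\det B'|^n\,dB'\,d\Pi$. Here $d\Pi$ is Haar measure, and $B'$ is the square matrix expressing $B$ in an orthonormal basis of its range. Since $|\Pi J|^2=n-\operatorname{tr}U$, the Haar density of $\Pi$ is proportional to

$$e^{Z\operatorname{tr}U/2}\;\mathbb E\det(F+\sigma G)^{2m},\qquad F^\top F=J^\top(1-\Pi)J.\tag{9}$$

The eigenvalues of $F^\top F$ are $u_1,\dots,u_n$ and $N-2n$ ones. Under Haar measure, $U$ has the matrix beta density, proportional to $\det U^{-1/2}\det(1-U)^{(N-2n-1)/2}$ [16, Sec. 3.3].

### C. Auxiliary variables

The expectation in Eq. (9) is evaluated by a duality of a known type [17]. We give a proof by the diffusion method [18].

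For any square matrix $F$, let $x_i$ be the eigenvalues of $F^\top F$, and define

$$K(F,y)=\prod_{i,j}(x_i+y_j),\qquad \mathcal V=\prod_{j<l}(y_l-y_j)^4,\qquad \mathcal L=\mathcal V^{-1}\sum_j\partial_{y_j}\,y_j\mathcal V\,\partial_{y_j}.$$

On symmetric functions of the $x_i$, the Laplacian in $F$ is

$$\nabla^2=\sum_i(4x_i\partial_i^2+2\partial_i)+4\sum_{i\ne l}\frac{x_i}{x_i-x_l}\partial_i.$$

Put $r_{ij}=(x_i+y_j)^{-1}$. Direct differentiation shows that $\nabla^2K/K$ and $2\mathcal LK/K$ both equal

$$2\sum_{i,j}r_{ij}+4\sum_i\sum_{j\ne l}x_ir_{ij}r_{il}+2\sum_j\sum_{i\ne l}y_jr_{ij}r_{lj}.$$

Thus

$$\nabla^2K=2\mathcal LK.\tag{10}$$

Since $K$ is a polynomial, it follows that

$$\mathbb E\det(F+\sigma G)^{2m}=(e^{\sigma^2\nabla^2/2}K)(F,0)=(e^{\sigma^2\mathcal L}K)(F,0).$$

Let $\mathbb E_y$ refer to the density proportional to $\mathcal Ve^{-Z\sum y_j}$ on positive $y$. If $f$ is a homogeneous symmetric polynomial of degree $r$, integration by parts gives $\mathbb E_y\mathcal Lf=Zr\,\mathbb E_yf$. By iteration, $\mathbb E_yf=(e^{\sigma^2\mathcal L}f)(0)$. The expectation in Eq. (9) is therefore $\mathbb E_yK(F,y)$. Inserting the eigenvalues of $F^\top F$ and passing to the eigenvalues of $U$ gives Eq. (7). This proves Theorem 4. ∎

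## II. Fluctuations of the particles

In this section $\lambda\in[\lambda_0,1)$, and $n$ is even with $n\le4c_0N$. We allow real $N$ in Eqs. (6) and (7). We will use

$$\varphi'(u)=\frac{Z(\epsilon-u)+2n+1}{2(1-u)},\qquad \psi'(y)=-\frac{Z(\epsilon+y)+2n}{1+y}.\tag{11}$$

Put

$$\ell=\sqrt{n/N},\qquad \Xi=\max_{i,j}\Bigl\{1,\ |u_i-\epsilon|/\ell,\ \sqrt{y_j(\epsilon+y_j)}/\ell\Bigr\}.$$

Order the particles as $x=(-y_m,\dots,-y_1,u_1,\dots,u_n)$. The density (7) is a product of one-variable factors and factors $(x_l-x_i)_+^\beta$ with $\beta\in\{1,4\}$. Every density of this form is log-supermodular. By the FKG inequality [19], increasing functions of $x$ are then nonnegatively correlated. In particular, reweighting such a density by an increasing function increases the law stochastically.

### A. Extreme particles

**Lemma 1.** *There is a constant $t_0$ such that $\mathbb P(\Xi>t)\le Ce^{-cnt}$ for $t\ge t_0$. Moreover, $\mathbb E(1-u_n)^{-12}\le C$.*

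*Proof.* Consider at most $n$ points with density proportional to $\prod_{i<l}|x_l-x_i|^\beta\prod_i g(x_i)$, where $\beta\in\{1,4\}$. Suppose that $g(x)e^{\rho x}$ is nonincreasing for $x>x_0$. We claim that

$$\mathbb P(\max x_i>x_0+sn/\rho)\le Ce^{-cns}\qquad(s\ge C).\tag{12}$$

Condition on the points below $x_0$, and let $r$ be their number. The weight of each remaining point is a nonincreasing multiple of $(x-x_0)^{\beta r}e^{-\rho x}$. These points are therefore dominated by a Laguerre ensemble shifted by $x_0$. By its bidiagonal model [20], the largest point of that ensemble is at most $2/\rho$ times the maximum of $2n$ chi-square variables with at most $Cn$ degrees of freedom. This proves Eq. (12).

We apply the claim three times, using Eq. (11).

- For the $u_i$ given $y$, take $x_0=\epsilon+6\ell$ and $\rho=N\ell$.
- For the $y_j$ given $u$, take $x_0>0$ with $x_0(\epsilon+x_0)=4\ell^2$, and $\rho=n/x_0$. Beyond $x_0$ we have $\psi'\le-2n/x_0$ and $\sum_i(u_i+y)^{-1}\le n/x_0$.
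- For $-u_2,\dots,-u_n$ given $u_1$ and $y$, take $x_0=2\ell-\epsilon$ and $\rho=N\ell$. Here we use that $(u-u_1)_+u^{-1/2}$ is nondecreasing.

It remains to bound $u_1$ from below. Condition on all other particles, and suppose that $u_2\ge\epsilon-t\ell$ and $z:=\epsilon-3t\ell>0$, with $t\ge2$. On $(0,z+t\ell)$ the density of $u_1$ is $u^{-1/2}g(u)$, where $(\log g)'\ge Nt\ell-n/(t\ell)\ge\rho:=N\ell$. The conditional probability of $u_1<z$ is thus at most

$$\frac{\rho\sqrt{z+t\ell}}{e^{\rho t\ell}-1}\int_0^zu^{-1/2}e^{-\rho(z-u)}\,du\le\frac{C(1+\sqrt{nt})}{e^{nt}-1}.$$

This proves the tail bound.

For integer $N$, let $B_1$ consist of the first $n$ rows of $B$. Then

$$1-U=B_1(B^\top B)^{-1}B_1^\top\succeq B_1B_1^\top/\|B\|^2.$$

Here $B_1/\sigma$ is a standard Gaussian $n\times(N-n)$ matrix. The usual bounds on extreme Gaussian singular values give the moment estimate, since $n/N$ is small. Increasing $N$ at fixed $Z$ multiplies Eq. (7) by a decreasing function of $x$. Comparison with $\lfloor N\rfloor$ therefore covers real $N$. ∎

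We take $c_0$ so small that $t_0\ell\le\lambda_0^2/2$.

### B. A variance bound

**Lemma 2.** *Suppose that all partial derivatives of $F(u,y)$ are bounded by $L$ on $\{\Xi\le t_0\}$. Suppose also that $|F-F_0|\le Ln\ell\,\Xi^3(1-u_n)^{-3}$ everywhere, for some constant $F_0$. Then*

$$\operatorname{Var}F\le CL^2\ell^2.$$

*In particular, this conclusion holds if all partial derivatives are bounded everywhere by $L\,\Xi^2(1-u_n)^{-3}$.*

*Proof.* The last statement follows from the first by integrating along the segment from the point $u_i=\epsilon$, $y_j=0$.

Condition on the box $\{\Xi\le t_0\}$, and put $\Sigma=\sum u_i-\sum y_j$. The factors $u_i^{-1/2}$ prevent log-concavity, so we compare with another gas. Let $\nu$ have $n-1$ particles $u$ and $m-1$ particles $y$ in the same box. Give it the interactions of Eq. (7) and the one-particle weights $u^{1/2}e^{\varphi(u)}$ and $ye^{\psi(y)}$. Its potential has Hessian at least $cN$. The Brascamp–Lieb inequality [21] shows that its coordinate sum $\Sigma_\nu$ has variance at most $Cn/N=C\ell^2$.

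Given $u_1$ and $y_m$, the other particles have density relative to $\nu$ proportional to

$$\prod_{i>1}\frac{(u_i-u_1)_+}{u_i}(u_i+y_m)\ \prod_{j<m}\frac{u_1+y_j}{y_j}(y_m-y_j)_+^4 .$$

This is increasing in $x$. Given $u_n$ and $y_1$, the relative density is proportional to

$$\prod_{i<n}(u_n-u_i)_+\frac{u_i+y_1}{u_i}\ \prod_{j>1}\frac{(y_j-y_1)_+^4}{y_j}(u_n+y_j).$$

This is decreasing in $x$. Hence, in stochastic order,

$$\Sigma-u_n+y_1\ \le\ \Sigma_\nu\ \le\ \Sigma-u_1+y_m .$$

Both outer variables are within $2t_0\ell$ of $\Sigma-\epsilon$. Comparing upper and lower tails gives $\operatorname{Var}\Sigma\le C\ell^2$ on the box.

The functions $L\Sigma+F$ and $L\Sigma-F$ are increasing, so their covariance is nonnegative (an argument of Newman [22]). Thus $\operatorname{Var}F\le L^2\operatorname{Var}\Sigma$ on the box.

Finally, the conditional mean of $F$ on the box is within $CLn\ell$ of $F_0$. By Lemma 1 and Cauchy–Schwarz, the complement of the box contributes at most $CL^2\ell^2n^2e^{-cn}$ to the mean square deviation from that conditional mean. ∎

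### C. Weakly correlated samples

Normalize $D_\lambda=1$. Then $M^{-1}=R^\top R$ with $R=(U/\epsilon)^{1/2}+\tau G$. With $\eta=\lambda_0^2/10$, define

$$\mathcal G=\{\|U/\epsilon-1\|\le\eta,\ \ y_m\le1,\ \ \tau\|G\|\le\eta\}.$$

**Lemma 3.** *If $n\le c_1d$, then $\mathbb P(\mathcal G^c)\le Ce^{-c\sqrt d}$. Conditionally on $\mathcal G$, the matrix $M$ is orthogonally invariant, has spectrum in $[\frac12,2]$, and satisfies*

$$\operatorname{Var}f(M)\le\frac Cd\,\mathbb E|\nabla f(M)|^2\tag{13}$$

*for every smooth $f$.*

*Proof.* The probability bound follows from Lemma 1 with $t=\eta\epsilon/\ell\asymp\sqrt{d/n}$, and from the Gaussian norm bound with $\tau^2\le1/d$. The invariance and the spectral bound follow from the definitions.

The set $\mathcal G$ is convex in $(U,y,G)$. The functions $\log\det(U+y_j)$ and $\log\mathcal V$ are jointly concave. On $\mathcal G$ we also have $\psi''\le-cN$ and

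$$\bigl(\varphi(u)-\tfrac12\log u\bigr)''\le-cN+\epsilon^{-2}\le-cN/2,$$

because $d\ge2/c_1$ is large. The potential of $(U/\epsilon,y/\epsilon,\tau G)$ therefore has Hessian at least $cd$. On $\mathcal G$, the matrix $M$ is a $C$-Lipschitz function of these variables, so Eq. (13) follows from [21]. ∎

## III. Indistinguishability of networks

Let $\mathsf H_n=\|\sqrt p-\sqrt{p'}\|_{L^2}$ be the Hellinger distance between the laws of $M$ under $\theta$ and $\theta'$. By Cauchy–Schwarz,

$$|\mathbb E_\theta g-\mathbb E_{\theta'}g|\le\mathsf H_n\bigl(\|g\|_{2,\theta}+\|g\|_{2,\theta'}\bigr).\tag{14}$$

Recording an extra neuron can only increase the distances, so we round $n$ up to an even number.

### A. The score along a ridge

**Lemma 4.** *For two admissible networks on the same ridge and even $n\le4c_0\min(N,N')$, we have $\mathsf H_n\le C\Delta n^{3/2}|\epsilon-\epsilon'|$.*

*Proof.* Keep $d$ and $D_\lambda=1$ fixed, and interpolate using Eq. (7) with real $N$. Write $\partial=\epsilon\,\mathrm d/\mathrm d\epsilon$. By Eq. (8),

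$$\partial N=-2w,\qquad \partial Z=-(2+\epsilon)w,\qquad \partial\tau^2=\tau^2/(1+\epsilon).$$

Let $V=OU^{1/2}$, where $O$ is an independent Haar orthogonal matrix. Put $\Phi=\sum\varphi(u_i)$ and $\Psi=\sum\psi(y_j)$. Then $(V,y)$ has Lebesgue density proportional to $e^{\Phi+\Psi}K(V,y)\mathcal V$, which vanishes to high order at $\|V\|=1$. We may take $M^{-1}=R^\top R$ with $R=V/\sqrt\epsilon+\tau G$.

For bounded $f$, put $F(V)=\mathbb E_Gf(R)$. This function is smooth, and

$$\partial\,\mathbb Ef(R)=\operatorname{Cov}(S_1,F)-\tfrac12\mathbb E[V\cdot\nabla F]+\frac{\mathbb E\nabla^2F}{2Z(1+\epsilon)},\tag{15}$$

where

$$S_1=-w\sum_i\Bigl[\tfrac{2+\epsilon}2u_i+\log(1-u_i)\Bigr]+w\sum_j\bigl[(2+\epsilon)y_j-2\log(1+y_j)\bigr].$$

We will write Eq. (15) as $\mathbb E[SF]$. Taking $f=1$ shows that $\mathbb ES=0$, so additive constants in $S$ need not be tracked.

We are free to add any term with conditional mean zero given $V$. Let $r_{ij}=(u_i+y_j)^{-1}$. For smooth $v$ of polynomial growth with $v(0)=0$, integration by parts in $y$ shows that

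$$\mathcal I[v]=\sum_j\Bigl(v'(y_j)+v(y_j)\psi'(y_j)+v(y_j)\sum_ir_{ij}\Bigr)+4\sum_{j<l}v[y_j,y_l]$$

is such a term. For $v(y)=y$ it equals

$$S_0=\sum_jy_j\psi'(y_j)+\sum_{i,j}y_jr_{ij}+\text{const}.$$

*The dilation term.* Integration by parts in $V$ turns the second term of Eq. (15) into the score $\sum u_i\varphi'(u_i)+\sum u_ir_{ij}$. Adding $S_0$ makes the double sum constant and leaves

$$S_2=\sum_iu_i\varphi'(u_i)+\sum_jy_j\psi'(y_j).$$

*The diffusion term.* Put $\xi(u)=u\varphi'(u)$ for $u<1$. By Eq. (10),

$$\nabla^2(e^\Phi K)=e^\Phi K\Bigl[\nabla^2\Phi+4\sum_iu_i\varphi'(u_i)^2+8\sum_{i,j}\xi(u_i)r_{ij}\Bigr]+2e^\Phi\mathcal LK.$$

The operator $\mathcal L$ is symmetric with respect to $\mathcal V\,dy$, so we may move it onto $e^\Psi$. Next we write $\xi(u_i)r_{ij}=\xi[u_i,-y_j]+\xi(-y_j)r_{ij}$ and subtract $8\mathcal I[v]$ with $v(y)=\xi(-y)$. This removes every singular term. The result is $\mathbb E\nabla^2F=\mathbb E[(S_3+S_4)F]$, where

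$$S_3=4\sum_iu_i\varphi'(u_i)^2+\sum_j\bigl[8y_j\varphi'(-y_j)\psi'(y_j)+2y_j\psi'(y_j)^2\bigr],$$

$$S_4=\nabla^2\Phi+2\mathcal L\Psi+8\sum_{i,j}\xi[u_i,-y_j]+8\sum_j\xi'(-y_j)+32\sum_{j<l}\xi[-y_j,-y_l].$$

All two-particle terms in $S_4$ are divided differences of $\xi$ or of $y\psi'(y)$. These are, respectively,

$$\frac Z2-\frac{N-2n-1}{2(1-u)(1-u')}\qquad\text{and}\qquad -Z+\frac{N-2n}{(1+y)(1+y')}.$$

Each partial derivative of $S_4/Z$ is thus bounded by $Cn(1-u_n)^{-3}$. The same bound holds for the contributions to $S_2$ and $S_3/Z$ of the terms $2n+1$ and $2n$ in Eq. (11).

*The leading terms.* We now collect $S=S_1+S_2+(S_3+S_4)/(2Z(1+\epsilon))$. With $\chi(u)=(\epsilon-u)/(1-u)$, this gives

$$S=\sum_ih(u_i)+2\sum_jh(-y_j)+S_{\rm rem},$$

$$h(u)=w\Bigl[-\tfrac{2+\epsilon}2u-\log(1-u)+\tfrac{1+\epsilon}2u\chi(u)+\tfrac12u\chi(u)^2\Bigr].$$

The partial derivatives of $S_{\rm rem}$ are bounded by $Cn(1-u_n)^{-3}$. Differentiating $h$ gives the central cancellation:

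$$h'(u)=w\,\frac{(u-\epsilon)^2}{(1-u)^3}.\tag{16}$$

Consequently $|\partial S/\partial u_i|\le Cn\,\Xi^2(1-u_n)^{-3}$.

If $n>c_1d$, the same bound holds for $\partial S/\partial y_j$, because $w(\epsilon+y_j)^2\le2d+2wy_j^2\le Cn\,\Xi^2$.

If $n\le c_1d$, replace $S$ by $S-\frac{2\epsilon}{1+\epsilon}S_0$. The derivative of the leading one-particle term in $y$ becomes

$$-2w\frac{(\epsilon+y)^2}{(1+y)^3}+2w\epsilon\,\frac{\epsilon+2y+y^2}{(1+y)^2}+O(n).$$

The first two terms cancel at $y=0$, and their sum is bounded by $Cw\,y(\epsilon+y)\le Cn\,\Xi^2$.

The replacement also introduces the term $\frac{2\epsilon}{1+\epsilon}\sum y_jr_{ij}$. On $\{\Xi\le t_0\}$ we have $u_1\ge\epsilon/2$ for small $c_1$, so its partial derivatives there are at most $4n$. Everywhere, it is bounded by

$$2\epsilon n^2\min(1,y_m/u_1)\le4n^2\ell\,\Xi,$$

as one sees by separating the cases $\ell\,\Xi\le\epsilon/2$ and $\ell\,\Xi>\epsilon/2$.

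In both regimes Lemma 2 applies with $L=Cn$, and gives

$$\mathbb ES^2\le Cn^3/N.$$

The density $p$ of $R$ satisfies $\partial\log p=\mathbb E[S\mid R]$. Hence $\|\partial\sqrt p\|_{L^2}\le Cn^{3/2}N^{-1/2}\le C\epsilon\Delta n^{3/2}$. Integrating against $\mathrm d\epsilon/\epsilon$ proves the lemma. ∎

### B. Finitely many trials

If $T>c_1d/2$, then $n_*\ge cn$, and Lemma 4 proves Theorem 2(a). Suppose now that $T\le c_1d/2$. After rounding, we have $n\le c_1d$ and $nT/d\asymp n_*$.

The claimed bound is additive along a ridge, so it suffices to treat integers $N$ and $N'=N+1$. Normalize $D_\lambda=1$ and put $\gamma=\Delta|\epsilon-\epsilon'|$. By Eq. (2), $\gamma\le N^{-3/2}$.

Consider the two conditional laws of $M$ from Lemma 3. By Lemmas 3 and 4, their total variation distance is at most $1/2$ when $c_1$ and $c_0$ are small. They therefore share a component of mass $1/2$. For any function, the squared difference of its two means is then at most four times the sum of its two variances. It follows that their equal mixture also satisfies Eq. (13). We denote expectation under this mixture by $\bar{\mathbb E}$.

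Let $0\le\phi(X)\le1$ be a test, and put $f(M)=\mathbb E[\phi\mid M]$. By averaging over rotations, we may assume that $f$ is orthogonally invariant. For $M$ with spectrum in $[\frac12,2]$, we claim

$$|\nabla^jf(M)|\le CT^{j/2},\qquad j=1,2,3.\tag{17}$$

A linear change of variables reduces the claim to $M=1$. Let $L_A$ be the likelihood ratio of $\mathcal N(0,1+A)^{\otimes T}$ against $\mathcal N(0,1)^{\otimes T}$. A Gaussian integral gives

$$\mathbb E\,L_AL_{A'}=\det(1-AA')^{-T/2}=\exp\Bigl(\frac T2\sum_{r\ge1}\frac{\operatorname{tr}(AA')^r}r\Bigr).$$

The part of bidegree $(j,j)$ is a sum of boundedly many products of traces, with coefficients $O(T^j)$. Each product pairs the indices of $A^{\otimes j}$ with those of $A'^{\otimes j}$ by a permutation, and so defines a bilinear form of norm at most one. Hence $\mathbb E\langle\nabla^jL_0,\Theta\rangle^2\le CT^j|\Theta|^2$ for every tensor $\Theta$. Since $\nabla^jf=\mathbb E[\phi\nabla^jL_0]$, Eq. (17) follows.

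Let $q$ be the quadratic polynomial with $\bar{\mathbb E}\nabla^j(f-q)=0$ for $j=0,1,2$. Three applications of Eq. (13) give

$$\bar{\mathbb E}(f-q)^2\le C(T/d)^3.$$

Put $A=M-\bar{\mathbb E}M$. By invariance,

$$q=q_0+q_1\operatorname{tr}A+q_2\operatorname{tr}A^2+q_3(\operatorname{tr}A)^2.$$

The mean gradient of $q$ is $q_1$ times the identity. Its Hessian has eigenvalue $2q_2$ on traceless matrices and $2q_2+2nq_3$ on the identity. So Eq. (17) gives

$$|q_1|\le C\sqrt{T/n},\qquad |q_2|+|q_3|\le CT/n.$$

Define $\tilde q$ by clipping each entry of $M$ to $[-2,2]$ before evaluating $q$. Then $\tilde q=q$ on $\mathcal G$, and $|\tilde q|\le Cd^3$ everywhere. Under either network,

$$\|f-\tilde q\|_2^2\le C(T/d)^3+Cd^6e^{-c\sqrt d}\le C(T/d)^3.$$

By Eq. (14) and Lemma 4, the two means of $f-\tilde q$ differ by at most $C\gamma(nT/d)^{3/2}$.

Each monomial of $\tilde q$ depends on at most two neurons. Its two means can therefore be compared using $\mathsf H_2\le C\gamma$. By Eq. (13) and the bound on $\mathbb P(\mathcal G^c)$, the linear monomials have $L^2$ norm $O(d^{-1/2})$ and the quadratic ones have norm $O(d^{-1})$. There are $n$ linear and $O(n^2)$ quadratic monomials. Altogether,

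$$|\mathbb E_\theta\phi-\mathbb E_{\theta'}\phi|\le C\gamma\Bigl[(nT/d)^{1/2}+nT/d+(nT/d)^{3/2}\Bigr].$$

This proves Theorem 2(a). ∎

### C. Networks of equal size

Now keep $N$ and $DZ$ fixed, and use the derivative $Z\,\mathrm d/\mathrm dZ$. By Eq. (6), $M$ is a fixed function of $\sqrt ZV+G$. There is no diffusion term, and the dilation has the opposite sign. Up to a constant, the score is

$$\frac Z2\sum_iu_i-Z\sum_jy_j-S_2=\frac{N-2n-1}2\sum_i\frac{u_i}{1-u_i}-(N-2n)\sum_j\frac{y_j}{1+y_j}.$$

Lemma 2 with $L=CN$ bounds its variance by $CnN$. Since $Z\,\mathrm d\epsilon/\mathrm dZ=\lambda^2\ge\lambda_0^2$, integration proves Theorem 2(b). ∎

## IV. Estimation without the network size

We continue to assume $n\le T$, and discard one neuron if $n$ is odd. All estimates of $\epsilon$ are clipped to $[0,1]$. Since $\delta\ge n^{-3/2}$, Theorem 3(a) is trivial for bounded $n$, and we may suppose that $n$ is large. The estimators are scale invariant.

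### A. Triangles of covariances

Normalize $D_\lambda=1$. Let $\mu_1,\mu_2,\mu_3$ be the means of $M_{11}$, $M_{12}^2$ and $M_{12}M_{23}M_{31}$, with entries clipped to $[-2,2]$. The next lemma proves Eq. (4).

**Lemma 5.** *As $d\to\infty$, uniformly in $\lambda\in[\lambda_0,1)$,*

$$\mu_1=1+O(d^{-1}),\qquad d\mu_2=1+O(d^{-1}),\qquad d^2\mu_3=2+(1+\epsilon)^{-2}+O(d^{-1}).$$

*Proof.* Use Theorem 4 with $n=4$, and write $U=\epsilon(1+H)$. On $\|H\|\le\eta$, the density of $H$ is proportional to

$$g(H)\exp\Bigl[-\frac1{2v}\sum_{r\ge2}\frac1r\Bigl(\frac\epsilon{1-\epsilon}\Bigr)^{r-2}\operatorname{tr}H^r\Bigr],\qquad v=\frac{1-\epsilon}{(1+\epsilon)d}.$$

Here $g$ is $\det U^{-1/2}\det(1-U)^{-9/2}$ times a positive mixture of functions $\det(1+a_1H)\det(1+a_2H)$, with $a_j=\epsilon/(\epsilon+y_j)\in[0,1]$. The derivatives of $\log g$ of any fixed order are therefore uniformly bounded.

By Lemma 1 and Gaussian tails, we may restrict to $\|H\|,\ \tau\|G\|\le d^{-2/5}$, at a cost smaller than every power of $1/d$. On this set, expand the density and the observables around the Gaussian weight $e^{-\operatorname{tr}H^2/4v}$. Under that weight, the off-diagonal entries of $H$ have variance $v$. Taylor's theorem gives an expansion in $d^{-1/2}$ with uniform remainders. Terms of half-integer order are odd in $(H,G)$ and have mean zero.

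We have $M=1-L+L^2-Q+\dots$, where

$$L=H+\tau(G+G^\top),\qquad Q=\tfrac\tau2(HG+G^\top H)+\tau^2G^\top G.$$

Under the Gaussian weight, $L_{12}$ has variance $v+2\tau^2=1/d$. This gives $\mu_1$ and $\mu_2$.

The cubic term of the potential gives $\mathbb E[L_{12}L_{23}L_{31}]=-\frac{\epsilon}{1-\epsilon}v^2$ at leading order. The linear term of $\log g$ is a multiple of $\operatorname{tr}H$ and does not contribute. Wick's rule gives, at leading order,

$$\mathbb E[(L^2)_{12}L_{23}L_{31}]=d^{-2},\qquad \mathbb E[Q_{12}L_{23}L_{31}]=\tau^2(v+\tau^2).$$

Therefore

$$\mu_3=\frac{\epsilon v^2}{1-\epsilon}+\frac3{d^2}-3\tau^2(v+\tau^2)+O(d^{-3})=\frac{2+(1+\epsilon)^{-2}}{d^2}+O(d^{-3}).\qquad∎$$

For $r=1,2,3$, let $s_r(M)$ be the average of $M_{i_1i_2}\cdots M_{i_ri_1}$ over distinct indices. Following [11], define $\hat s_r$ by replacing the $r$ factors $M$ by the matrices $X_aX_a^\top$ of $r$ distinct trials $a$, and averaging over these trials. For $T=\infty$, put $\hat s_r=s_r$. In both cases $\mathbb E[\hat s_r\mid M]=s_r$.

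Suppose $n\le c_1d$, and condition on $\mathcal G$. The mean of $s_r$ is then $\mu_r+O(e^{-c\sqrt d})$. Invariance under sign changes of single neurons gives $\mathbb E\nabla^js_r=0$ for $0<j<r$. Also $|\nabla^rs_r|^2\le Cn^{-r}$. Iterating Eq. (13) yields

$$\operatorname{Var}s_r\le C(dn)^{-r},\qquad \mathbb E|\nabla^js_r|^2\le Cd^{\,j-r}n^{-r}\quad(1\le j\le r).$$

Given $M$, the covariance operator of $X_aX_a^\top$ has norm at most $2\|M\|^2$. The Hoeffding decomposition over trials therefore gives

$$\operatorname{Var}(\hat s_r\mid M)\le C\sum_{j=1}^rT^{-j}|\nabla^js_r|^2.$$

Combining these bounds,

$$\operatorname{Var}\hat s_r\le Cn^{-r}(d^{-1}+T^{-1})^r\le C(dn_*)^{-r}.$$

The relative fluctuations of $\hat s_1,\hat s_2,\hat s_3$ are thus of order $(dn_*)^{-1/2}$, $n_*^{-1}$ and $d^{1/2}n_*^{-3/2}$. Since $n_*\le d$, the last dominates the other two and the bias $O(1/d)$ from Lemma 5.

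Let $\hat\rho$ be $\hat s_1\hat s_3/\hat s_2^2$, clipped to $[9/4,3]$. For $n\le c_1d$ we conclude that

$$\hat\epsilon_{\rm tri}:=(\hat\rho-2)^{-1/2}-1=\epsilon+O_P\bigl(\Delta^{-1}n_*^{-3/2}\bigr).\tag{18}$$

### B. Inverse covariances of nested samples

Let $X_{[j]}$ consist of the first $j$ rows of $X$, and put

$$\hat p_j=\frac{T-j-1}j\operatorname{tr}\bigl(X_{[j]}X_{[j]}^\top\bigr)^{-1}.$$

For $T=\infty$, put $\hat p_j=j^{-1}\operatorname{tr}M_j^{-1}$. The next lemma includes Eq. (5).

**Lemma 6.** *For even $j$ with $16\le j\le\min(T/2,c_0N)$,*

$$D\hat p_j=\Bigl(\frac jZ+\frac\epsilon2+\sqrt{\frac{\epsilon^2}4+\frac jZ}\Bigr)\bigl(1+O_P(1/j)\bigr).$$

*Proof.* Within this proof we write $n$ for $j$. Put $Y=U_{11}$ and $\bar u=\mathbb EY$.

*An identity for the mean.* Keep the last $N-n$ rows of $B$, and keep $r\in\{n-1,n\}$ of its first $n$ rows. For the resulting matrix, again called $B$, put

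$$\Gamma=(B^\top B)^{-1},\qquad h_r=\sigma^2\mathbb E\operatorname{tr}\Gamma,\qquad b_r=\mathbb E\operatorname{tr}\Gamma B^\top J,\qquad \bar u_r=\mathbb E\Pi_{11}.$$

The divergences with respect to $B$ are

$$\operatorname{div}(B\Gamma)=(r-1)\operatorname{tr}\Gamma,\qquad \operatorname{div}(\Pi J)=-r\operatorname{tr}\Gamma B^\top J.$$

Apply Gaussian integration by parts to the identities $\operatorname{tr}\Gamma B^\top B=N-n$ and $\operatorname{tr}J^\top\Pi B=0$. This is justified by regularizing $\Gamma$, since $\operatorname{tr}\Gamma$ is integrable for $r\ge2$. We obtain

$$N-n=b_r+(r-1)h_r,\qquad 1-\bar u_r=\sigma^2b_r,$$

and hence $Z(\bar u_r-\epsilon)=n+(r-1)h_r$.

By the Sherman–Morrison formula, $1/\Pi_{11}=1+\sigma^2g^\top\Gamma'g$. Here $\sigma g^\top$ is the first row, and $\Gamma'$ is computed without it. Adding a row decreases $\Gamma$. It follows that $h_n\le h_{n-1}$, that $\bar u_{n-1}\le\bar u_n=\bar u$, and that $\mathbb EY^{-1}=1+h_{n-1}$. Thus

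$$(n-2)\,\mathbb EY^{-1}\le Z(\bar u-\epsilon)\le n\,\mathbb EY^{-1}.\tag{19}$$

Jensen's inequality and Lemma 1 now give $\bar u\asymp\epsilon+\ell$.

*Concentration of $Y$.* By Lemma 2, $\operatorname{Var}\operatorname{tr}U\le C\ell^2$. Also $|\operatorname{tr}U/n-\bar u|\le C\ell\,\Xi$. With Lemma 1, these bounds give $\|\operatorname{tr}U/n-\bar u\|_4\le C\ell/\sqrt n$. Given the eigenvalues, $Y$ is a quadratic form in a uniform unit vector. Concentration on the sphere then gives

$$\|Y-\bar u\|_4\le C\ell/\sqrt n.$$

*Negative moments of $Y$.* We have $Y=|z|^2$, where $z$ is the first column of the matrix $V$ from Section III A. Dilating $z$ increases $K$. Moreover,

$$z\cdot\nabla_z\Phi=ZY-(N-2n-1)\,z^\top(1-VV^\top)^{-1}z\ge-ZY\,\frac{(u_n-\epsilon)_+}{1-u_n}.$$

Integration by parts against the vector field $z|z|^{-8}$ gives

$$(n-8)\,\mathbb EY^{-4}\le Z\,\mathbb E\Bigl[Y^{-3}\frac{(u_n-\epsilon)_+}{1-u_n}\Bigr].$$

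By Hölder's inequality and Lemma 1, $\|Y^{-1}\|_4\le CN\ell/n=C/\ell$.

If $\epsilon>2t_0\ell$, then $Y\ge u_1\ge\epsilon/2$ outside an event of probability $Ce^{-cn\epsilon/\ell}$. Otherwise $\bar u\asymp\ell$. In both cases $\|Y^{-1}\|_2\le C/\bar u$. Consequently

$$0\le\mathbb EY^{-1}-\frac1{\bar u}=\frac{\mathbb E[(Y-\bar u)^2/Y]}{\bar u^2}\le\frac C{n\bar u}.$$

Equation (19) becomes $\bar u(\bar u-\epsilon)=(n/Z)(1+O(1/n))$. Its solution is

$$\bar u=\bigl(\epsilon/2+\sqrt{\epsilon^2/4+n/Z}\bigr)(1+O(1/n)).$$

*The observed trace.* By Eq. (6), $D\operatorname{tr}M^{-1}$ has mean $n(\bar u+n/Z)$. Its standard deviation is at most $C(\ell+\sigma\sqrt{n\bar u}+\sigma^2n)\le C\bar u$. This proves the lemma for $T=\infty$.

For finite $T$, the inverse Wishart moments [23] give $\mathbb E[n\hat p_n\mid M]=\operatorname{tr}M^{-1}$ and

$$\operatorname{Var}(n\hat p_n\mid M)=\frac{2(\operatorname{tr}M^{-1})^2+2(T-n-1)\operatorname{tr}M^{-2}}{(T-n)(T-n-3)}.$$

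Equation (6) and Lemma 1 give $D\|M^{-1}\|=O_P(\bar u)$. Since $T\ge2n$, the relative conditional variance is $O_P(n^{-2})$. ∎

Let $j$ be the largest even integer not exceeding $n/6$. Put

$$\omega=\sqrt{j/Z},\qquad \kappa=\frac\epsilon{2\omega}\asymp\sqrt{d/n},\qquad g_\kappa(x)=\frac{\kappa+\sqrt{\kappa^2+x}}x .$$

By Lemma 6, for $x=1,2,3$,

$$a_x:=\frac{\hat p_{xj}}x=\frac\omega D\bigl(\omega+g_\kappa(x)\bigr)\bigl(1+O_P(1/n)\bigr).$$

We have $g_\kappa(2)-g_\kappa(3)\ge c\,g_\kappa(1)$ and $g_\kappa(1)\ge1\ge\omega$. Hence, uniformly in $\kappa$,

$$\frac{a_1-a_2}{a_2-a_3}=\mathcal R(\kappa)+O_P(1/n),\qquad \mathcal R(\kappa)=\frac{g_\kappa(1)-g_\kappa(2)}{g_\kappa(2)-g_\kappa(3)}.\tag{20}$$

The derivative of $\mathcal R$ has no zero on $[0,\infty)$. To see this, put $s=\sqrt{\kappa^2+x}$, so that $g_\kappa=1/(s-\kappa)$ and $\partial_\kappa g_\kappa=g_\kappa/s$. A zero would give constants $A,A'$ with $g_\kappa/s=Ag_\kappa+A'$ at $x=1,2,3$. Then $1=As+A's(s-\kappa)$ for three distinct values of $s$, which is impossible.

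### C. The combined estimator

Choose a constant $\kappa_0$ such that $\kappa\ge\kappa_0$ implies $n\le c_1d$. Clip the left side of Eq. (20) to the interval $\mathcal R([0,3\kappa_0])$ and invert $\mathcal R$. This gives

$$\hat\kappa=\min(\kappa,3\kappa_0)+O_P(1/n).$$

If $\hat\kappa>2\kappa_0$, set

$$\hat\epsilon=\hat\epsilon_{\rm tri},\qquad \hat N=\frac{\hat s_1^2}{\hat s_2}\bigl(\hat\epsilon^{-2}-1\bigr).$$

Otherwise set

$$\hat\omega=\frac{a_1\bigl(g_{\hat\kappa}(1)-g_{\hat\kappa}(2)\bigr)}{a_1-a_2}-g_{\hat\kappa}(1),\qquad \hat\epsilon=2\hat\kappa\hat\omega,\qquad \hat N=\frac{(1-\hat\epsilon)\,j}{\hat\omega^2}.$$

*Proof of Theorem 3(a).* With probability tending to one as $n\to\infty$, uniformly in $\theta$, the first branch is used only if $\kappa\ge\kappa_0$ and the second only if $\kappa\le3\kappa_0$. In the first case Eq. (18) applies. In the second case $\hat\omega=\omega+O_P(1/n)$, and so

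$$\hat\epsilon-\epsilon=O_P\Bigl(\frac\kappa n+\frac\omega n+\frac1{n^2}\Bigr)=O_P\Bigl(\frac{\sqrt d}{n^{3/2}}+\frac1{\sqrt{nN}}\Bigr).$$

Here we used $d\ge1$. Since $n_*\le n$, the error is $O_P(\delta)$. ∎

*Proof of Theorem 3(b).* Suppose the first term of $\delta$ is the larger one. The assumption $\delta\le\epsilon$ implies $n_*\ge1$. Along the ridge, consecutive sizes above $N$ change $\epsilon$ by at most $1/N\le\sqrt{c_0}\,\delta$. For small $c$, and $c_0\le c^2$, there is therefore an integer $N'>N$ with $c\delta\le\epsilon-\epsilon'\le2c\delta$. Theorem 2(a) gives $\mathrm{TV}(P_\theta,P_{\theta'})\le1/2$.

If the second term is larger, keep $N$ and $D/\lambda^2$ fixed and take $\epsilon'=\epsilon\pm c\delta$. The admissible interval $[(N+1)^{-1/2},1-\lambda_0^2]$ has length bounded below, so one of the two signs is admissible. Theorem 2(b) gives the same bound on the total variation distance.

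For small $c$, both constructions change $N$ and $\epsilon$ by at most a factor two. Any estimator defines a test that selects the nearer of $\epsilon$ and $\epsilon'$. The two error probabilities of this test sum to at least $1/2$. Under one of the two networks, the estimator thus errs by at least $|\epsilon-\epsilon'|/2$ with probability at least $1/4$. ∎

*Proof of Theorem 1.* Every larger network on the ridge is admissible, and $\Delta|\epsilon-\epsilon'|\le\Delta\epsilon\le N^{-1/2}$. Part (a) follows from Theorem 2(a).

For part (b), we have

$$\frac\delta\epsilon\le C\sqrt{\frac N{n_*^3}}+\frac C{\sqrt{kd}}\longrightarrow0,$$

so Theorem 3(a) gives $\hat\epsilon/\epsilon\to1$. In the first branch, $\hat s_1^2/\hat s_2=d(1+o_P(1))$. In the second, $\hat\omega/\omega=1+O_P(\sqrt{N/n^3})$. In both branches Eq. (8) gives $\hat N/N\to1$ in probability. ∎

## References

[1] D. Dahmen, S. Grün, M. Diesmann, M. Helias, *Two types of criticality in the brain*, arXiv:1711.10930.

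[2] J. Wilting, V. Priesemann, Nat. Commun. **9**, 2325 (2018).

[3] Y. Hu, H. Sompolinsky, PLoS Comput. Biol. **18**, e1010327 (2022).

[4] G. B. Morales, S. di Santo, M. A. Muñoz, Proc. Natl. Acad. Sci. USA **120**, e2208998120 (2023).

[5] X. Shen, Y. Hu, *Covariance spectrum in nonlinear recurrent neural networks*, arXiv:2508.05288.

[6] D. G. Clark, *Linear equivalence of nonlinear recurrent neural networks*, arXiv:2604.23489.

[7] P. Feng, *Covariance spectra of random linear systems near instability*, arXiv:2610.34920.

[8] M. Costa, K. Hoshisashi, F. Morone, T. Rogers, P. Barucca, *Fundamental limits of stability inference in high-dimensional complex systems*, arXiv:2606.23644.

[9] S. Bubeck, J. Ding, R. Eldan, M. Z. Rácz, Random Struct. Algorithms **49**, 503 (2016).

[10] T. Jiang, D. Li, J. Theor. Probab. **28**, 804 (2015).

[11] W. Kong, G. Valiant, Ann. Statist. **45**, 2218 (2017).

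[12] Y. V. Fyodorov, Commun. Math. Phys. **363**, 579 (2018).

[13] P. Bousseyroux, J.-P. Bouchaud, M. Potters, *Distribution of the diagonal entries of the resolvent of a complex Ginibre matrix*, arXiv:2411.19266.

[14] B. Rider, C. D. Sinclair, Ann. Appl. Probab. **24**, 1621 (2014).

[15] R. Schneider, W. Weil, *Stochastic and Integral Geometry* (Springer, 2008).

[16] R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, 1982).

[17] P. J. Forrester, E. M. Rains, J. Phys. A **42**, 385205 (2009).

[18] J. Grela, J. Phys. A **49**, 015201 (2016).

[19] S. Karlin, Y. Rinott, J. Multivariate Anal. **10**, 467 (1980).

[20] I. Dumitriu, A. Edelman, J. Math. Phys. **43**, 5830 (2002).

[21] H. J. Brascamp, E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[22] C. M. Newman, Commun. Math. Phys. **74**, 119 (1980).

[23] D. von Rosen, Scand. J. Statist. **15**, 97 (1988).
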